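# A One-Sum Proof of Return Improvement for Diffusion-Augmented Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-augmented Markov decision processes (DA-MDPs) train a diffusion policy through a local surrogate loss. Sanokowski, Patil and Khadiv (2025) justify this loss with a return-improvement bound that allows the forward kernels to be learned. Their proof tracks how an update changes the distributions of noisy actions, environment states and augmented states. We prove the same bound, with the same assumptions and constants, without comparing any of these distributions. We add the predicted future gain to the rollout critic and telescope this corrected critic along a candidate trajectory. Each term of the resulting sum compares the two policies at a single decision and is bounded by Pinsker's inequality. The same sum also gives a two-sided error bound.

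## 1 Introduction

Trust-region methods optimize a surrogate built from a frozen rollout policy. They rely on a guarantee that the true return gain falls short of the surrogate gain by at most a controlled penalty (Kakade & Langford, 2002; Schulman et al., 2015). Sanokowski et al. (2025, Proposition 3.1) obtain such a guarantee for maximum-entropy diffusion policies. In this setting the reward depends on the policy, and discounting occurs only once every $K$ decisions.

The main work in their proof is to control distribution shift. After deriving a performance-difference identity, they bound the noisy-action marginals by induction. They then derive a fixed-point equation for the discounted environment-state distribution and apply an $L^1$ contraction. Finally, they factor the augmented visitation density to combine the two estimates.

This work can be avoided by telescoping a different function. The rollout critic telescopes from the old return to the new one, so a comparison with the surrogate remains to be made. A **corrected critic** already contains the surrogate's prediction, and its increments are the penalties themselves.

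**This note makes two contributions:**

- We prove the full DA-MDP bound from one telescoping sum. The only outside result used is Pinsker's inequality, which the original proof also uses.
- We obtain a two-sided bound from the same sum. In it, the entropy penalty has order $3/2$ in the policy KL rather than order one.

## 2 Setup and Background

We recall the model and the loss of Sanokowski et al. (2025), using one index for both time scales.

### 2.1 The Augmented Process

Fix $K\ge1$ denoising steps, a discount $\gamma\in[0,1)$ and a temperature $\mathcal T>0$. At environment state $s_t$, a policy draws $a_t^K$ from a fixed prior. It then draws $a_t^{k-1}$ from its reverse kernel for $k=K,\dots,1$. The environment pays $R_{\rm env}(s_t,a_t^0)$ and moves to $s_{t+1}\sim p(\cdot\mid s_t,a_t^0)$.

Number the decisions by $n=tK+(K-k)$. The augmented state, action and discount weight of decision $n$ are

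$$
x_n=(s_t,a_t^k,k),\qquad u_n=a_t^{k-1},\qquad w_n=\gamma^t,
$$

with $0^0=1$. Thus $w_{n+1}=\bar\gamma(k)w_n$, where $\bar\gamma(1)=\gamma$ and $\bar\gamma(k)=1$ for $k>1$.

The index $i\in\{\theta,\mathrm{roll}\}$ distinguishes the candidate from the rollout policy. Policy $i$ has reverse kernel $q_i$, forward kernel $\pi_i$ and trajectory expectation $\mathbb E_i$. Both policies share the law of $x_0$ and the law of the successor $x'$ given $(x,u)$. For $x=(s,a^k,k)$, put

$$
\ell_i(x,u)=\log\frac{q_i(u\mid x)}{\pi_i(a^k\mid u,s)},\qquad
r_i(x,u)=\mathbf 1_{\{k=1\}}R_{\rm env}(s,u)-\mathcal T\ell_i(x,u).
$$

The augmented return is $\mathcal J_i=\mathbb E_i\sum_{n\ge0}w_nr_i(x_n,u_n)$, and the return gain is $\Delta\mathcal J=\mathcal J_\theta-\mathcal J_{\rm roll}$.

### 2.2 Rollout Critic and Local Surrogate

Write $q_i[f](x)=\int f(x,u)\,q_i(u\mid x)\,du$. The exact soft value functions $Q,V$ of the rollout policy satisfy $\mathbb E V(x_0)=\mathcal J_{\rm roll}$ and

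$$
Q(x,u)=\mathbf 1_{\{k=1\}}R_{\rm env}(s,u)+\bar\gamma(k)\,\mathbb E[V(x')\mid x,u],
\qquad
V=q_{\rm roll}[Q-\mathcal T\ell_{\rm roll}].
\tag{1}
$$

The soft advantage is $A=Q-\mathcal T\ell_{\rm roll}-V$, so $q_{\rm roll}[A]=0$.

With its unnormalized KL and discounted rollout occupancy written out, the actor loss of policy $i$ is

$$
\mathcal L_i=\mathbb E_{\rm roll}\sum_{n\ge0}w_n\,q_i[\mathcal T\ell_i-Q](x_n).
$$

By Eq. 1, the surrogate gain $\Delta\mathcal J^{\rm surrogate}=\mathcal L_{\rm roll}-\mathcal L_\theta$ is

$$
\Delta\mathcal J^{\rm surrogate}=\mathbb E_{\rm roll}\sum_{n\ge0}w_n\,g(x_n),
\qquad
g:=q_\theta[Q-\mathcal T\ell_\theta]-V.
\tag{2}
$$

## 3 Return Improvement from a Corrected Critic

We state the bound and then describe the construction behind its proof.

### 3.1 The Improvement Bound

The local changes in the reverse and forward kernels are measured by

$$
\kappa(x)=D_{\rm KL}\big(q_\theta(\cdot\mid x)\,\|\,q_{\rm roll}(\cdot\mid x)\big),
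\qquad
G(x)=\int q_\theta(u\mid x)\log\frac{\pi_\theta(a^k\mid u,s)}{\pi_{\rm roll}(a^k\mid u,s)}\,du.
$$

Let $\|\cdot\|$ denote the supremum norm, and set

$$
D_q=\|\kappa\|,\qquad \epsilon_A=\|A\|,\qquad \epsilon_G=\|G\|,\qquad
B_{K,\gamma}=\frac{K}{1-\gamma}\Big(K-1+\frac{2\gamma K}{1-\gamma}\Big).
$$

**Proposition 3.1 (Sanokowski et al., 2025).** *Suppose that $R_{\rm env}$, $V$, $A$, $\kappa$ and $G$ are bounded, and that $\mathbb E_i\sum_n w_n|r_i(x_n,u_n)|<\infty$ for both policies. Then*

$$
\Delta\mathcal J\;\ge\;\Delta\mathcal J^{\rm surrogate}
-\Big(\epsilon_AB_{K,\gamma}+\frac{K\mathcal T}{1-\gamma}\Big)D_q
-\mathcal TB_{K,\gamma}\,\epsilon_G\sqrt{D_q/2}.
\tag{3}
$$

Each hypothesis is among those of the original statement. The complete proof is in App. A.1.

### 3.2 The Corrected Critic

Consider forecasting the candidate's return after it has made $n$ decisions. The forecast counts the rewards collected so far and adds the rollout value of the current state. It also adds the gain that the surrogate predicts from that state onward, omitting the KL cost $\mathcal T\kappa$.

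The initial forecast is at least $\mathcal J_{\rm roll}+\Delta\mathcal J^{\rm surrogate}$, and the forecasts converge to $\mathcal J_\theta$. One further decision changes the expected forecast in only two ways: its KL cost is paid, and one transition follows the candidate instead of the rollout policy. Summing these changes gives Eq. 3.

This also explains the constant. The gain predicted for decision $m$ is revised once at each of the $m$ earlier decisions, and $B_{K,\gamma}=2\sum_m m\,w_m$.

Keeping the KL cost inside the forecast gives the following variant, proved in App. A.2.

**Proposition 3.2 (Two-sided bound).** *Under the same assumptions,*

$$
\big|\Delta\mathcal J-\Delta\mathcal J^{\rm surrogate}\big|
\le B_{K,\gamma}\Big(\epsilon_AD_q+\mathcal T\epsilon_G\sqrt{D_q/2}+\mathcal T\,(D_q/2)^{3/2}\Big).
$$

## 4 Related Work

The only earlier proof of Proposition 3.1 that we know is that of Sanokowski et al. (2025). Our Step 1 retains their expansion of the local gain and the usual estimate of the expected advantage. Their proof also telescopes a critic. Adding the correction to that sum removes all four visitation arguments (their Substeps 3.2–3.5) and the decomposition into three occupancy errors.

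For unregularized problems, the standard route combines the performance-difference identity of Kakade & Langford (2002) with a separate distribution-shift estimate. That estimate is obtained by coupling (Schulman et al., 2015, App. A), by a resolvent identity (Achiam, 2016), or by the KL chain rule (Li et al., 2025). Qi et al. (2026) compare distributions of future trajectories instead. Our proof needs no such estimate, since it compares only the two action distributions at a common state.

The ingredients of the construction are classical. Telescoping an arbitrary potential underlies reward shaping (Ng et al., 1999). Achiam (2016) uses it for improvement bounds and observes that the penalty reflects the potential's mismatch with the candidate's value. Applying a one-step kernel difference to a value function is the method of the simulation lemma, which goes back to Kearns & Singh (2002).

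The closest precedent is the perturbation proof of Schulman et al. (2015, App. B), whose expansion Tang et al. (2020) carry to higher orders. For $K=1$ and $\mathcal T=0$, our correction is its first-order term, and our increments sum to its second-order remainder. Using the correction as a potential avoids the operator expansion and the separate identification of its terms. It also handles policy-dependent rewards and phase-dependent discounts without further argument.

## 5 Conclusion, Limitations and Future Work

The DA-MDP improvement bound follows from the Bellman equation and Pinsker's inequality once the critic includes the surrogate's prediction. The two time scales enter the estimate only through the sums $\sum_n w_n$ and $\sum_n nw_n$.

We keep the original assumptions of exact critics and uniform bounds, which can fail for Gaussian kernels on unbounded latent spaces. We also keep the original quadratic dependence on the horizon $K/(1-\gamma)$. In a finite-horizon unregularized setting, Li et al. (2025) reach the exponent $3/2$ by comparing trajectory laws. A direction for future work is to bound the correction in a weighted norm, which might allow unbounded critics.

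## References

J. Achiam. Easy monotonic policy iteration. arXiv:1602.09118, 2016.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

Y. Li, J. Liu, J. Xu, Y. Tong, Z. Li, Q. Liu, and B. Wang. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

P. Qi, X. Zhou, Z. Liu, T. Pang, C. Du, M. Lin, and W. S. Lee. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

S. Sanokowski, K. Patil, and M. Khadiv. Diffusion-augmented Markov decision processes for maximum entropy reinforcement learning. arXiv:2512.02019, 2025.

J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. *ICML*, 2015. arXiv:1502.05477.

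Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020. arXiv:2003.06259.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Derivations

### A.1 Proof of Proposition 3.1

**Notation.** For bounded $f$, let $P_if(x)=\int q_i(u\mid x)\,\mathbb E[f(x')\mid x,u]\,du$ be the expectation of $f$ after one decision of policy $i$. Put $\eta=\sqrt{2D_q}$.

**Proof roadmap.** Step 1 bounds the effect of one decision. Step 2 defines the forecasts, and Step 3 sums their increments.

#### Step 1: Bound one decision

Pinsker's inequality states that $\int|p-q|\le\sqrt{2D_{\rm KL}(p\|q)}$ for probability densities $p,q$ (Tsybakov, 2009, Lemma 2.5). Hence $\int|q_\theta(u\mid x)-q_{\rm roll}(u\mid x)|\,du\le\eta$ at every $x$. Since $q_{\rm roll}[A]=0$, this gives

$$
\|q_\theta[A]\|\le\eta\,\epsilon_A,
\qquad
\|(P_\theta-P_{\rm roll})f\|\le\eta\,\|f\|.
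\tag{4}
$$

The definitions give $g=q_\theta[A]-\mathcal Tq_\theta[\ell_\theta-\ell_{\rm roll}]$ and $q_\theta[\ell_\theta-\ell_{\rm roll}]=\kappa-G$. Therefore

$$
g=h-\mathcal T\kappa,
\qquad h:=q_\theta[A]+\mathcal TG,
\qquad \|h\|\le c:=\eta\,\epsilon_A+\mathcal T\epsilon_G.
\tag{5}
$$

#### Step 2: Correct the critic

Define the correction and the forecast by

$$
U_n=\sum_{m\ge n}w_m\,P_{\rm roll}^{\,m-n}h,
\qquad
F_n=\mathbb E_\theta\Big[\sum_{j<n}w_j\,r_\theta(x_j,u_j)+w_nV(x_n)+U_n(x_n)\Big].
$$

Then $U_n=w_nh+P_{\rm roll}U_{n+1}$ and $\|U_n\|\le c\sum_{m\ge n}w_m$.

The policies share the law of $x_0$, and $h\ge g$. Thus Eq. 2 gives

$$
F_0=\mathcal J_{\rm roll}+\mathbb E_{\rm roll}\sum_{m\ge0}w_mh(x_m)\ \ge\ \mathcal J_{\rm roll}+\Delta\mathcal J^{\rm surrogate}.
$$

Also $F_n\to\mathcal J_\theta$, because the discounted rewards are absolutely integrable and $\|w_nV+U_n\|\to0$.

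#### Step 3: Sum the increments

By Eq. 1 and $w_{n+1}=\bar\gamma(k)w_n$, the candidate's conditional expectation of $w_nr_\theta(x_n,u_n)+w_{n+1}V(x_{n+1})-w_nV(x_n)$ given $x_n$ is $w_ng(x_n)$. Using the recursion for $U_n$ and Eqs. 4–5,

$$
\begin{aligned}
F_{n+1}-F_n
&=\mathbb E_\theta\big[(w_ng+P_\theta U_{n+1}-U_n)(x_n)\big]\\
&=\mathbb E_\theta\big[(P_\theta-P_{\rm roll})U_{n+1}(x_n)-\mathcal Tw_n\kappa(x_n)\big]\\
&\ge-\eta c\sum_{m>n}w_m-\mathcal TD_q\,w_n .
\end{aligned}
\tag{6}
$$

Summing over $n\ge0$ yields

$$
\Delta\mathcal J-\Delta\mathcal J^{\rm surrogate}\ \ge\ -\eta c\sum_{m\ge0}m\,w_m-\mathcal TD_q\sum_{n\ge0}w_n .
$$

Finally, $\sum_nw_n=K/(1-\gamma)$ and

$$
\sum_{m\ge0}m\,w_m=\sum_{t\ge0}\gamma^t\Big(tK^2+\frac{K(K-1)}2\Big)=\frac{B_{K,\gamma}}2,
\qquad
\frac{\eta c}{2}=\epsilon_AD_q+\mathcal T\epsilon_G\sqrt{D_q/2}.
$$

Substituting these values gives Eq. 3. $\qquad\blacksquare$

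### A.2 Proof of Proposition 3.2

Define $U_n$ with $g$ in place of $h$. Now $F_0=\mathcal J_{\rm roll}+\Delta\mathcal J^{\rm surrogate}$ exactly, and the $\kappa$ term disappears from the second line of Eq. 6. Hence

$$
\Delta\mathcal J-\Delta\mathcal J^{\rm surrogate}=\sum_{n\ge0}\mathbb E_\theta\big[(P_\theta-P_{\rm roll})U_{n+1}(x_n)\big].
$$

The operator $P_\theta-P_{\rm roll}$ sends constants to zero, so we may replace $g$ by $g+\mathcal TD_q/2$ inside each $U_{n+1}$. By Eq. 5 and $0\le\kappa\le D_q$, this function has norm at most $c+\mathcal TD_q/2$. Eq. 4 then bounds the absolute value of the sum by $\eta\,(c+\mathcal TD_q/2)\,B_{K,\gamma}/2$, which is the stated bound. $\qquad\blacksquare$
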